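# One More Game-Master Outweighs Any Team of Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Ott, Sharma and Stephan proved that a machine can learn to win more process-control games by watching $m+1$ masters than by watching $m$. They proved this separately for arbitrary and for selected masters. We show that $m+1$ *arbitrary* masters can be more helpful than $m$ *selected* ones. For every $m$, there is a class of games which one deterministic machine learns from $m+1$ arbitrary masters without a mind change, but which no finite team learns from $m$ selected masters. The class also defeats every probabilistic machine with a fixed positive probability of success, even if infinitely many semantic mind changes are allowed. We then answer a question of the same authors by separating all levels of the hierarchy for selected masters with natural classes. For game trees of width at most $n$ with exactly two infinite branches, where $n\ge4$, exactly $\lceil\log_2(n-1)\rceil$ selected masters are needed. For $k$ infinite branches and $m\ge k$ masters, the least successful team has $\lceil (n-k+1)/k^m\rceil$ members, and the reciprocal of this number is the best probability of success.

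## 1 Introduction

A machine that learns to control a process by watching experts can be helped in several ways. One may show it more experts, or choose the experts with more care. One may also run several learners side by side, or relax the demands on their convergence. The present paper shows that the last three measures together cannot make up for the absence of a single expert.

We use the model of Case, Ott, Sharma and Stephan [4]. In it, $\mathbf{ArbMa}^m$ denotes learning from $m$ arbitrary masters, and $\mathbf{SelectMa}^m$ denotes learning from $m$ masters selected to suit the learner. The hierarchy theorems of [4, Theorems 3.4 and 3.7] are the proper inclusions
$$\mathbf{ArbMa}^m\subset\mathbf{ArbMa}^{m+1}\qquad\text{and}\qquad\mathbf{SelectMa}^m\subset\mathbf{SelectMa}^{m+1}.$$
Theorem 3.1 below strengthens both at once. It gives
$$\mathbf{ArbMa}^{m+1}\not\subseteq\mathbf{SelectMa}^m,$$
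with no mind changes on the left, and with teams, randomization and weak behaviorally correct convergence permitted on the right.

In [4, Section 5] it is asked whether natural classes separate the levels of the second hierarchy beyond $m=1$. Corollary 4.6 provides such a class for every $m$. It follows from Theorem 4.5, an exact trade-off between the width of a tree, the number of masters and the number of learners. Finally, Theorem 5.1 determines all inclusions between the criteria obtained by varying the kind of masters, their number and the size of the team.

### 1.1 The Games and Earlier Work

Kummer and Ott [7] showed that learning to win closed computable games amounts to learning infinite branches of computable trees; see also [8]. Accordingly, a game is here a computable tree, and a *master* is an infinite computable branch. The learner gets a program for the tree and sees the moves of some masters. It has to find a program for any infinite branch.

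The two hierarchies in [4] have different sources. The natural witnesses for arbitrary masters are binary trees with finitely many infinite branches, and two selected masters suffice for all such trees. In the witnesses for selected masters, a teacher uses the first moves of the masters to name the successful member of a team of $2^m+1$ machines. That separation depends on the teacher, and two learners with $m$ masters overcome it.

The team hierarchy used there comes from Case, Kaufmann, Kinber and Kummer [3]. They determined the team size, in the sense of Smith [11], and the probability, in the sense of Pitt [9], for identifying a function that lies on a given enumerable tree of bounded width. The case $k=1$ of Theorem 4.5 is essentially their result. For $k>1$ we also use the idea from [4] that a choice of masters can carry advice.

Functions which help in learning other functions were studied by Angluin, Gasarch and Smith [1] and by Case, Jain, Ott, Sharma and Stephan [2]. Higuchi and Kihara [6] study learning reductions between sets of branches. Their hypotheses, unlike ours, may use the observed branch as an oracle.

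### 1.2 The Value of a Missing Master

Our first construction combines self-describing functions (see [5]) with the familiar additive form of secret sharing (see [10] for the concept). The tree has exactly $m+1$ infinite branches. After the opening move, the first position at which the sum of their moves is odd codes a program for all of them. A learner who watches all the branches just waits for this position.

The difficulty is to defeat the other learners while keeping the coded program correct. A diagonalization may wait forever for a hypothesis to make a prediction, and then the coded program stalls. But a learner with $m$ masters misses some branch. While we wait, we make a copy of the branches in which only the missing one is altered, so that the odd sum disappears. The learner sees no difference, and the copy can carry a new program. We have to arrange that exactly one copy survives, and that the abandoned copies do not accumulate to a further infinite branch.

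## 2 Learning from Several Masters

We write $\omega$ for the natural numbers, $\varphi_0,\varphi_1,\dots$ for an acceptable programming system, and $\langle\cdot,\cdot\rangle$ for a computable pairing bijection. The prefix relation is $\preceq$, and $f[l]=f(0)\dots f(l-1)$. A *tree* is a prefix-closed subset of $\omega^*$, identified with its characteristic function. Its *level* $l$ consists of its nodes of length $l$, and its *width* is the supremum of the sizes of its levels. The number of infinite computable branches of $T$ is $icb(T)$, and $\mathit{Tree}$ is the class of computable trees with $icb(T)\ge1$. An $m$-tuple of masters on $T$ is *admissible* if it has $\min\{m,icb(T)\}$ distinct entries.

**Definition 2.1** Let $g_1,\dots,g_m$ be masters on $T=\varphi_e$. A machine $M$ *learns* from $e,g_1,\dots,g_m$ if its hypotheses $M(e,g_1[l],\dots,g_m[l])$ converge to a program for an infinite branch of $T$. It *learns weakly* if, for almost all $l$, the hypothesis is defined and is a program for an infinite branch of $T$; this branch may depend on $l$. For $\mathcal C\subseteq\mathit{Tree}$ we define:

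- $\mathcal C\in[1,t]\mathbf{ArbMa}^m$ if there are $t$ machines such that, for each $T\in\mathcal C$, each admissible $m$-tuple and each index of $T$, one of the machines learns.
- $\mathcal C\in[1,t]\mathbf{SelectMa}^m$ if there are $t$ machines such that each $T\in\mathcal C$ has an $m$-tuple of masters from which, for each index of $T$, one of the machines learns.
- $\mathcal C\in\mathbf{Prob}_p\mathbf{SelectWBc}^m$ if there is a probabilistic machine such that, for each $T\in\mathcal C$ and each index of $T$, there is an $m$-tuple of masters from which it learns weakly with probability at least $p$.

We omit the prefix $[1,1]$; this gives the criteria of [4]. A machine learns *without mind changes* if, after initially answering "?", it outputs only one program. Weak learning corresponds to the weak $\mathbf{Bc}$-learning of [7]. A probabilistic machine reads an infinite sequence $r$ of fair coin tosses, the same for all inputs, and may be partial. Choosing a member of a team at random shows that
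$$[1,t]\mathbf{ArbMa}^m\subseteq[1,t]\mathbf{SelectMa}^m\subseteq\mathbf{Prob}_{1/t}\mathbf{SelectWBc}^m.\tag{1}$$

Our two diagonalizations use the same bookkeeping, which we set up now. Fix $k,m,d\ge1$, a probabilistic machine $M$ and an index $e$.

An *array* is a tuple $\alpha=(\alpha_0,\dots,\alpha_{k-1})$ of strings, called *rows*, of a common length $|\alpha|\ge1$, with $\alpha_i(0)=i$. Its *column* $x$ consists of the entries $\alpha_i(x)$. Prefixes of arrays and of tuples of functions are taken row by row. A *selection* is a map $q\colon\{1,\dots,m\}\to\{0,\dots,k-1\}$.

Let $E_s(\alpha,q)$ be the set of coin sequences for which

- $M(e,\alpha_{q(1)},\dots,\alpha_{q(m)})$ halts within $s$ steps, say with output $u$, and
- $\varphi_u(0)$ and $\varphi_u(|\alpha|)$ halt within $s$ steps with values less than $s$.

Membership in $E_s(\alpha,q)$ is decidable from the first $s$ coins. These sets increase with $s$. Their union $E(\alpha,q)$ contains every coin sequence for which the hypothesis computes a total function. We use Fatou's lemma in the following form:
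$$\Pr[\,r\in A_j\text{ for almost all }j\,]\le\liminf_j\Pr[A_j].\tag{2}$$

Let $N=(d-1)k^m$. A *schedule* is a list $q_1,\dots,q_N$ in which every selection occurs exactly $d-1$ times. The *threshold* of place $h\le N$ is
$$\theta_h=1-\frac{|\{g\le h: q_g=q_h\}|}{d}.$$
To *advance* the schedule at $h$, keep $q_1,\dots,q_{h-1}$, and replace $q_h$ by its successor in the cyclic lexicographic order on the set $\{q_h,\dots,q_N\}$. Then fill the later places in lexicographic order so as to obtain a schedule again.

Both constructions start in stage 1 with a fixed schedule. In each later stage exactly one of the places $1,\dots,N+1$ *acts*. If this place is $h\le N$, the schedule is advanced at $h$; otherwise it is unchanged. We write $h^*$ for the least place that acts infinitely often. We write $s^*$ for the last stage in which a smaller place acts, with $s^*=1$ if there is no such stage. For $g<h^*$, the values $q_g$ and $\theta_g$ are final after stage $s^*$.

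**Lemma 2.2** *Let $F=(f_0,\dots,f_{k-1})$ consist of masters on the tree $\varphi_e$ with $f_i(0)=i$. Suppose that, for each $g<h^*$, the final values satisfy $\Pr[E(F[l],q_g)]\le\theta_g$ for almost all $l$. Then every selection $q$ satisfies one of the following.*

*(a) $M$ learns weakly from $e,f_{q(1)},\dots,f_{q(m)}$ with probability at most $1/d$.*

*(b) We have $h^*\le N$, and after stage $s^*$ the place $h^*$ acts infinitely often with $q_{h^*}=q$, always with the same threshold $\theta$. Moreover, $\Pr[E(F[l],q)]\le\theta+1/d$ for almost all $l$.*

*Proof.* Let $c$ be the number of places $g<h^*$ with final value $q_g=q$. Then $\Pr[E(F[l],q)]\le1-c/d$ for almost all $l$. This is trivial for $c=0$, and otherwise it is the hypothesis for the last such place. If $c=d-1$, then (2) gives (a).

If $c<d-1$, then $h^*\le N$ and $q\in\{q_{h^*},\dots,q_N\}$. This set is fixed after stage $s^*$, and the actions of $h^*$ run through it cyclically. So (b) holds with $\theta=1-(c+1)/d$. □

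## 3 Arbitrary Masters versus Fewer Selected Masters

Let $\mathit{Share}_m$ be the class of all $T\in\mathit{Tree}$ with the following properties:

- $T$ has exactly $m+1$ infinite branches $f_0,\dots,f_m$, where $f_i(0)=i$.
- There is an $x\ge1$ for which $f_0(x)+\dots+f_m(x)$ is odd.
- If $\langle a,b\rangle$ is the least such $x$, then $\varphi_a(\langle i,z\rangle)=f_i(z)$ for all $i\le m$ and all $z$.

**Theorem 3.1** *For all $m\ge1$ and $p>0$,*
$$\mathit{Share}_m\in\mathbf{ArbMa}^{m+1}-\mathbf{Prob}_p\mathbf{SelectWBc}^m.$$
*In particular, no finite team learns $\mathit{Share}_m$ from $m$ selected masters. Moreover, the learner with $m+1$ masters makes no mind change, does not inspect the tree, and obtains programs for all its masters.*

*Proof.* All infinite branches of a tree in $\mathit{Share}_m$ are computable, so an admissible $(m+1)$-tuple lists all of them. The learner waits for the first $x=\langle a,b\rangle\ge1$ with an odd sum. From $a$ it computes a program for each branch.

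For the negative part, fix a probabilistic machine $M$ and an integer $d>1/p$, and put $k=m+1$. We build $T=\varphi_e\in\mathit{Share}_m$ such that $M$ learns weakly with probability at most $1/d$ from every $m$-tuple of masters.

For a selection $q$, let $o(q)$ be the least $i\le m$ outside the range of $q$. A column is *even* or *odd* according to the sum of its entries. In stage $s$, the numbers $2s$ and $2s+1$ are called *fresh*. Each place $h\le N+1$ holds two arrays, a *base* $\beta^h$ and a *front* $\alpha^h$. The tree $T$ consists of all prefixes of rows of fronts that are ever defined.

By the Recursion Theorem, the construction may use its own index. It thereby obtains an index $e$ of the decision procedure for $T$ given below. It also obtains programs $a(h,s)$ which work as follows: on input $\langle i,z\rangle$, find the first stage $s'\ge s$ at whose end $|\alpha^h|>z$, and output $\alpha^h_i(z)$.

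Two operations are used in stage $s$.

- *Start place $h$.* Let $x=\langle a(h,s),b\rangle$, where $b$ is least with $x\ge|\beta^h|$. Obtain $\alpha^h$ by extending $\beta^h$ with fresh numbers to length $x+1$, so that column $x$ is odd and the other new columns are even.
- *Rebuild behind $h$.* For $g=h,\dots,N$ in turn, do the following. Obtain $\beta^{g+1}$ from $\alpha^g$ by replacing the entries of row $o(q_g)$ in all columns $x\ge|\beta^g|$ with fresh numbers, so that these columns become even. Then start place $g+1$.

**Construction of $T$:**

*Stage 1:* Let $\beta^1$ be the array of length 1. Start place 1 and rebuild behind 1.

*Stage $s\ge2$:* A place $h\le N$ *requires attention* if there are $g>h$ and $l$ with
$$|\alpha^h|\le l\le|\alpha^g|\quad\text{and}\quad\Pr[E_s(\alpha^g[l],q_h)]>\theta_h.\tag{3}$$
If there is such a place, the least one acts as follows, using the first suitable pair $(g,l)$.

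1. For $i\ne o(q_h)$, replace $\alpha^h_i$ by $\alpha^g_i[l]$ followed by $2s$.
2. Extend row $o(q_h)$ of $\alpha^h$ to length $l+1$ with entries $2s$.
3. Advance the schedule at $h$, and then rebuild behind $h$.

Otherwise place $N+1$ acts by appending $2s$ to each row of $\alpha^{N+1}$.

**End of Construction.**

By induction, the following statements hold at the end of every stage.

(i) $\beta^1\preceq\dots\preceq\beta^{N+1}$, and each $\beta^h$ is a proper prefix of $\alpha^h$.

(ii) All columns $x\ge1$ of every base are even.

(iii) For $h\le N$, the arrays $\beta^{h+1}$ and $\alpha^h$ have the same length and agree outside row $o(q_h)$.

In particular, (i) and (iii) give $\alpha^h_i\preceq\alpha^g_i[l]$ in step 1. So an action of $h$ properly extends $\alpha^h$.

*The tree is computable.* Every stage is a finite computation, whatever $e$ and the programs $a(h,s)$ compute. A node of length at least 2 that first appears in stage $s$ ends in $2s$ or $2s+1$. Hence a string of length at least 2 with last entry $v$ is in $T$ iff it appears by stage $\lfloor v/2\rfloor$. Level 1 consists of $0,\dots,m$.

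*The tree has exactly $m+1$ infinite branches.* Place $h^*$ is started for the last time in stage $s^*$. Afterwards its base is fixed, and its fronts increase to a tuple $F=(f_0,\dots,f_m)$ of infinite branches. Let $b=|\beta^{h^*}|$, and let $s_1<s_2<\dots$ be the stages after $s^*$ in which $h^*$ acts. *Round $j$* consists of the stages $s$ with $s_j\le s<s_{j+1}$. Let $F[z_j]$ be the front given to $h^*$ in stage $s_j$.

Consider a row defined in round $j$. By (i), it is a row of $F[z_j]$ or it extends a row of the base $\beta^{h^*+1}$ made in stage $s_j$. The second case arises only if $h^*\le N$. By the definition of rebuilding, the row therefore extends some $f_i[z_j]$ or has an entry at least $2s_j$ at position $b$.

Now let $f$ be any infinite branch of $T$, and let $z>b$. Each stage defines only finitely many rows, so rows extending $f[z]$ are defined in arbitrarily late rounds $j$. Take such a round with $2s_j>f(b)$ and $z_j\ge z$. The row in question must extend some $f_i[z_j]$, and $i=f(0)$. Thus $f[z]=f_{f(0)}[z]$. Since $z$ was arbitrary, $f=f_{f(0)}$.

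*The tree is in $\mathit{Share}_m$.* By (ii), the first odd column $x\ge1$ of $F$ is the one made when $h^*$ was started in stage $s^*$. Its number codes the program $a(h^*,s^*)$, and this program computes $F$.

*The machine fails.* Let $g<h^*$, and let $l$ be at least the final length of $\alpha^g$. Suppose that $\Pr[E(F[l],q_g)]>\theta_g$. Then in all sufficiently late stages the front $\alpha^{h^*}$ witnesses that $g$ requires attention, contrary to the choice of $h^*$. So Lemma 2.2 applies.

Every $m$-tuple of masters is given by a selection $q$, and only case (b) of the lemma remains. Consider an action of $h^*$ with $q_{h^*}=q$ in a stage $s>s^*$, and let $(g,l)$ be the pair used. The arrays $\alpha^g[l]$ and $F[l]$ agree outside row $o(q)$, and this row is not shown to $M$. Hence (3) gives
$$\Pr[E_s(F[l],q)]>\theta.$$
On this event the hypothesis has a value less than $s$ at $l$. But $f_i(l)=2s$ for every $i$, so the hypothesis computes no infinite branch. For all sufficiently late actions of this kind, the hypothesis at length $l$ is therefore correct with probability at most
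$$\Pr[E(F[l],q)]-\Pr[E_s(F[l],q)]<1/d.$$
These lengths $l$ are unbounded. By (2), $M$ learns weakly with probability at most $1/d<p$. The statement about teams follows from (1). □

The theorem also holds for a class of binary trees with exactly $m+1$ infinite computable branches, by a standard coding (compare [8]). Let $R$ be Kleene's infinite computable binary tree without an infinite computable branch. Let $u_0,u_1,\dots$ list effectively, without repetition, the minimal binary strings outside $R$. Replace $T$ by the computable binary tree
$$\{u_{a_0}\dots u_{a_{l-1}}v:\ a_0\dots a_{l-1}\in T,\ v\in R\}.$$
Every computable binary sequence splits uniquely into words $u_a$. So the masters on this tree are exactly the codes of the masters on $T$. Moves and programs of masters translate effectively in both directions, and an index of the new tree is computable from one of $T$. Hence both halves of Theorem 3.1 carry over.

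## 4 Natural Classes for All Levels of the Hierarchy

For $1\le k\le n$, let $\mathit{Width}(n,k)$ be the class of all computable trees of width at most $n$ with exactly $k$ infinite branches. Moves are arbitrary natural numbers, so a learner can enumerate a level but need not know when the enumeration is complete. This matters, since two selected masters suffice for binary trees of bounded width [4, Section 3].

Let $T$ have finite width, and let $w(T)$ be the largest number that is the size of infinitely many levels. For $w\ge w(T)$, let $y(w)$ be the least $y$ such that no level $x\ge y$ has more than $w$ nodes. A level $x\ge y(w)$ with exactly $w$ nodes is *$w$-full*. We begin with a standard argument about trees of bounded width; compare [3].

**Lemma 4.1** *Let $T=\varphi_e$ have finite width, and let $\sigma$ lie on exactly one infinite branch $f$. Then a program for $f$ can be computed from $e$, $w(T)$, $y(w(T))$ and $\sigma$.*

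*Proof.* Put $w=w(T)$. On input $z$, search for $x\ge\max\{y(w),|\sigma|,z+1\}$ and $w$ distinct nodes of length $x$ such that those among them which extend $\sigma$ agree at position $z$. These $w$ nodes form the whole level and so include $f[x]$. Hence the common value is $f(z)$.

By König's Lemma, all sufficiently long nodes extending $\sigma$ agree with $f$ at $z$. There are infinitely many $w$-full levels, so the search ends. □

In particular, $\mathit{Width}(n,k)\subseteq\mathit{Tree}$. A teacher would like to communicate $w(T)$, which has $n-k+1$ possible values, and has $k^m$ tuples of masters to choose from. We first show that the learner can do no better than this count suggests. Joining $k$ copies of a hard tree, as in [4], would multiply the width by $k$. For an exact bound, the branches have to share the available width.

**Theorem 4.2** *Let $k,m,d\ge1$, and let $M$ be a probabilistic machine. There is a tree*
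$$T=\varphi_e\in\mathit{Width}\big(k+(d-1)k^m,\ k\big)$$
*such that $M$ learns weakly from $e$ and any $m$ masters with probability at most $1/d$. Moreover, level 1 of $T$ has $k$ nodes, and each lies on exactly one infinite branch.*

*Proof.* We maintain one array $\gamma$, which has length $s$ after stage $s$. The tree $T$ consists of all prefixes of the rows that $\gamma$ has at the ends of stages. Its index $e$ comes from the Recursion Theorem.

Each place $h\le N$ has a marker $x_h$. For each $h\le N$ and each selection $q$ there is also a counter $\kappa_{h,q}$, which maps coin sequences to natural numbers. An action can alter only one row, and the counters serve to choose that row by exponential weighting. Integrals refer to the fair-coin measure.

**Construction of $T$:**

*Stage 1:* Let $\gamma$ be the array of length 1. All markers are 1 and all counters are 0.

*Stage $s\ge2$:* A place $h\le N$ *requires attention* if there is an $l$ with
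$$x_h\le l\le s-1\quad\text{and}\quad\Pr[E_s(\gamma[l],q_h)]>\theta_h.$$
If there is such a place, the least one acts as follows, using the least suitable $l$.

1. Split $E_s(\gamma[l],q_h)$ into sets $D^0,\dots,D^{k-1}$ according to the value of $\min\{\varphi_u(0),k-1\}$, where $u$ is the hypothesis of $M$.
2. Choose the least $i$ that maximizes $\int_{D^i}2^{-\kappa_{h,q_h}}$. Increase $\kappa_{h,q_h}$ by 1 on $D^i$.
3. Overwrite with $s$ all entries of row $i$ at positions $\ge l$.
4. Set $x_h,\dots,x_N$ to $s$, and advance the schedule at $h$.

Otherwise place $N+1$ acts by doing nothing. In either case, append $s$ to every row.

**End of Construction.**

At each stage the counters depend on finitely many coins, so step 2 is effective. Every node that first appears in stage $s\ge2$ ends in $s$. Thus $T$ is computable.

Level $y\ge1$ receives its first $k$ nodes in stage $y$. Later, $\gamma[y]$ changes only if some place $h$ acts with $x_h\le l<y$. Such an action adds one node to level $y$, and from then on $x_h>y$. Hence $\gamma[y]$ changes at most $N$ times, and the width is at most $k+N$.

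It follows that $\gamma$ converges to a tuple $F=(f_0,\dots,f_{k-1})$ of infinite branches with $f_i(0)=i$. For each $y$, all but finitely many nodes extend some $f_i[y]$, so there is no other infinite branch. Level 1 never changes. By Lemma 4.1, the $f_i$ are computable.

Let $g<h^*$, and let $l$ be at least the final value of $x_g$. Then $\Pr[E(F[l],q_g)]\le\theta_g$, since otherwise $g$ would require attention in all late stages. So Lemma 2.2 applies, and it remains to treat a selection $q$ in case (b).

Number by $j=1,2,\dots$ the actions of $h^*$ after stage $s^*$ in which $q_{h^*}=q$. Let action $j$ occur in stage $s_j$ and use length $l_j$ and row $i_j$. By step 4, the array at the end of stage $s_j$ is a prefix of $F$, and $l_j\to\infty$. The set split in step 1 is therefore
$$D_j=E_{s_j}(F[l_j],q).$$
Let $H_j\subseteq D_j$ be the part chosen in step 2. On $H_j$ the hypothesis $u$ at length $l_j$ is wrong: $\varphi_u(l_j)<s_j=f_{i_j}(l_j)$, and $\varphi_u$ differs from every other $f_i$ at 0.

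Let $\kappa_j$ be the counter $\kappa_{h^*,q}$ just before action $j$. The choice of $i_j$ gives
$$\int2^{-\kappa_j}-\int2^{-\kappa_{j+1}}=\frac12\int_{H_j}2^{-\kappa_j}\ \ge\ \frac1{2k}\int_{D_j}2^{-\kappa_j}.$$
Summing over $j$ yields $\sum_j\int_{D_j}2^{-\kappa_j}\le2k$. Consequently, for almost every coin sequence $r$,
$$\sum_{j:\ r\in D_j}2^{-\kappa_j(r)}<\infty.\tag{4}$$

Suppose that $r$ satisfies (4) and that $M$ learns weakly with the coins $r$. Then $r$ lies in only finitely many $H_j$, so $\kappa_j(r)$ is bounded. By (4), $r$ lies in only finitely many $D_j$. Hence $r\in E(F[l_j],q)-D_j$ for almost all $j$. For large $j$, this set has probability less than $(\theta+1/d)-\theta=1/d$. Now (2) completes the proof. □

The matching upper bound needs an additional idea. A learner for $\mathit{Width}(n,k)$ does not know where the unseen branches split off, and so does not know which of the $k^m$ tuples it is watching. To locate the branches it would use $w(T)$, which is the very message being sent. We get around this by assigning tuples to the possible values of $w(T)$ one after another, in a way that tolerates wrong guesses about the branches.

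A *picture* is a set of $k$ distinct strings of one length. The *pattern* of an $m$-tuple is the partition of $\{1,\dots,m\}$ given by equality of entries. An $m$-tuple $c$ of strings *captures* an $m$-tuple $c'$ of strings or functions if they have the same pattern and each entry of $c$ is a prefix of the corresponding entry of $c'$.

**Lemma 4.3** *Let $k\le m$ and $L\le k^m$. Let $P_1,\dots,P_L$ be pictures of lengths $l_1\le\dots\le l_L$. One can choose tuples $c_v\in P_v^m$, each computed from $P_1,\dots,P_v$ alone, such that $c_u$ does not capture $c_v$ whenever $u<v$.*

*Proof.* List the patterns with at most $k$ blocks as $\pi_1,\dots,\pi_J$, where $\pi_1$ has exactly $k$ blocks. This is possible since $k\le m$. If $\pi_j$ has $b$ blocks, then each picture has $\nu_j=k!/(k-b)!$ tuples of pattern $\pi_j$. Thus $\nu_j\le\nu_1$ and $\nu_1+\dots+\nu_J=k^m$.

A tuple in $P_v^m$ is *free at step $v$* if none of $c_1,\dots,c_{v-1}$ captures it. Among the free tuples whose pattern has the least number, let $c_v$ be the lexicographically first. We prove the following claim by induction on $j$.

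> If $c_1,\dots,c_{v-1}$ are defined and no tuple with a pattern among $\pi_1,\dots,\pi_j$ is free at step $v$, then $v-1\ge\nu_1+\dots+\nu_j$.

For $j=J$, the claim shows that a free tuple exists whenever $v\le k^m$, which proves the lemma.

The case $j=0$ is trivial. For $j\ge1$, let $u\le v$ be the first step at which no tuple with a pattern among $\pi_1,\dots,\pi_{j-1}$ is free. Then $u-1\ge\nu_1+\dots+\nu_{j-1}$ by induction, and $c_1,\dots,c_{u-1}$ have patterns among $\pi_1,\dots,\pi_{j-1}$. It suffices to show that $v-u\ge\nu_j$.

Say that a step $z\le v$ *separates* if the members of $P_v$ have pairwise distinct prefixes of length $l_z$. If $z$ separates, so do all later steps up to $v$. If $z<v$ separates, then $c_z$ captures at most one tuple of $P_v^m$.

*Case 1: $u$ separates.* The $\nu_j$ tuples of $P_v^m$ with pattern $\pi_j$ are all captured. Only $c_u,\dots,c_{v-1}$ can capture them, and each captures at most one. So $v-u\ge\nu_j$.

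*Case 2: $u$ does not separate.* The $\nu_1$ tuples of $P_v^m$ with pattern $\pi_1$ are all captured. If $c_z$ captures one of them, then the $k$ distinct entries of $c_z$ are prefixes of the $k$ members of $P_v$. So $z$ separates. Hence $z>u$, and $c_z$ captures no other tuple of $P_v^m$. Thus $v-u\ge\nu_1\ge\nu_j$. □

**Theorem 4.4** *If $1\le k\le m$ and $k\le n<k+tk^m$, then $\mathit{Width}(n,k)\in[1,t]\mathbf{SelectMa}^m$. Moreover, the successful machine obtains programs for all its masters.*

*Proof.* For $1\le j\le t$, machine $j$ is responsible for the values
$$w_v=k+jk^m-v\qquad(v=1,\dots,k^m).$$
Let $T=\varphi_e\in\mathit{Width}(n,k)$. Since $k\le w(T)\le n$, we can fix $j$ and $v^*$ with $w(T)=w_{v^*}$. Then $w_v\ge w(T)$ for all $v\le v^*$.

For $w\ge w(T)$, call a node $\sigma$ *$w$-alive* if it has an extension on every $w$-full level $x\ge|\sigma|$. Nodes on infinite branches are $w$-alive. For $w=w(T)$ the converse holds by König's Lemma.

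Put $l_0=1$. For $v=1,\dots,v^*$, let $l_v$ be the least $l\ge l_{v-1}$ such that level $l$ has at least $k$ nodes that are $w_v$-alive. Such a level exists because $T$ has $k$ infinite branches. Let $P_v$ consist of the lexicographically first $k$ of these nodes, and let $c_v$ be given by Lemma 4.3. These objects depend on $T$ but not on its index.

Each member of $P_{v^*}$ lies on exactly one infinite branch. Select as masters the branches through the entries of $c_{v^*}$. Then $c_{v^*}$ captures the tuple of masters. No $c_u$ with $u<v^*$ does, since it would also capture $c_{v^*}$.

For $v\le v^*$, the number $y(w_v)$ and the picture $P_v$ can be computed from $e$, $j$ and $v$ with an oracle for the halting problem. Indeed, "no level $x\ge y$ has more than $w$ nodes" is a $\Pi^0_1$ condition, and the oracle lets us list any finite level completely. Given $y(w)$, being $w$-alive is also $\Pi^0_1$. Its failure is witnessed by $w$ distinct nodes of a common length $x\ge\max\{y(w),|\sigma|\}$, none of which extends $\sigma$.

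Consider the oracle procedure which computes $c_1,c_2,\dots$ until some $c_v$ captures the masters. It then applies Lemma 4.1 to $e$, $w_v$, $y(w_v)$ and the entries of $c_v$. On the selected masters it stops at $v^*$ with programs for all of them. It uses finitely many oracle answers, finitely many moves of the masters, and their pattern.

On inputs of length $l$, machine $j$ simulates $l$ steps of this procedure. It uses the halting problem as enumerated in $l$ steps, and the pattern of its input strings. It outputs the program obtained for the first master, or 0 if the simulation gives no result. For large $l$ the simulation coincides with the true computation, so the machine learns. □

The two bounds meet.

**Theorem 4.5** *Let $1\le k\le m$ and $n\ge k$, and put $d=\lceil(n-k+1)/k^m\rceil$. Then*
$$\mathit{Width}(n,k)\in[1,t]\mathbf{SelectMa}^m\iff t\ge d,$$
$$\mathit{Width}(n,k)\in\mathbf{Prob}_p\mathbf{SelectWBc}^m\iff p\le1/d.$$
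*Moreover, the implications from left to right hold for all $m\ge1$.*

*Proof.* We have $k+(d-1)k^m\le n<k+dk^m$. Apply Theorems 4.2 and 4.4 together with (1). □

Taking $k=2$ and $t=1$ answers the question from [4].

**Corollary 4.6** *For $n\ge4$, the least $m$ with $\mathit{Width}(n,2)\in\mathbf{SelectMa}^m$ is $\lceil\log_2(n-1)\rceil$. In particular, for all $m\ge1$,*
$$\mathit{Width}(2^m+2,\,2)\in\mathbf{SelectMa}^{m+1}-\mathbf{SelectMa}^m.$$

If the number of branches may vary with the tree, we obtain a natural separation that no team overcomes. Let $\mathit{Fork}_m$ be the class of computable trees for which, for some $k\ge1$, level 1 has exactly $k$ nodes, each of these lies on exactly one infinite branch, and the width is at most $k^m$.

**Theorem 4.7** *For all $m\ge1$ and $p>0$,*
$$\mathit{Fork}_{m+1}\in\mathbf{SelectMa}^{m+1}-\mathbf{Prob}_p\mathbf{SelectWBc}^m.$$

*Proof.* Number the nodes on level 1 by $0,\dots,k-1$ in increasing order. Since $1\le w(T)\le k^{m+1}$, we can select $m+1$ masters whose first moves spell $w(T)-1$ in base $k$. The learner finds level 1 in the limit, hence also $w(T)$, and then $y(w(T))$. It applies Lemma 4.1 to the first move of its first master.

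For the negative part, take an integer $k>1/p$ and apply Theorem 4.2 with $d=k$. The resulting tree has width at most $k+(k-1)k^m\le k^{m+1}$, so it belongs to $\mathit{Fork}_{m+1}$. □

## 5 More Masters versus More Learners

We can now compare all the team criteria of Definition 2.1. A loss in the number of masters, in the number of learners, or in the right to select the masters is never made up by gains in the other two.

**Theorem 5.1** *Let $\mathbf A,\mathbf B\in\{\mathbf{ArbMa},\mathbf{SelectMa}\}$ and $m,m',t,t'\ge1$. Then $[1,t]\mathbf A^m\subseteq[1,t']\mathbf B^{m'}$ if and only if $m\le m'$, $t\le t'$ and $(\mathbf A,\mathbf B)\ne(\mathbf{SelectMa},\mathbf{ArbMa})$.*

*Proof.* Suppose that the three conditions hold. Additional team members and additional selected masters can be ignored. From an admissible $m'$-tuple, the machines keep $m$ entries of which as many as possible have so far been seen to differ. This choice, made by a fixed rule, stabilizes on an admissible $m$-tuple. Together with (1), this gives the inclusion.

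If $m>m'$, then $\mathit{Share}_{m'}$ refutes the inclusion by Theorem 3.1.

If $t>t'$, then $\mathit{Width}(t,1)$ refutes it by Theorem 4.5. Its trees have only one master, so the number and the kind of masters are irrelevant.

For the remaining case we use the class from [4, Theorem 2.6], which consists of the trees $\bigcup_{i\in\omega}iT$ with $T\in\mathit{Tree}$. It is in $\mathbf{SelectMa}^1$, since the first move of a selected master can be a program for its other moves. Suppose that $t'$ machines learn it from $m'$ arbitrary masters. Given $T$ and a master $f$ on $T$, run them on $\bigcup_i iT$ with the masters $0f,\dots,(m'-1)f$, and delete the first move from their hypotheses. This puts $\mathit{Tree}$ into $[1,t']\mathbf{SelectMa}^1$, contrary to Theorem 4.5 for $\mathit{Width}(t'+1,1)$. □

## 6 Future Work

For $m<k$, Theorem 4.5 gives only a lower bound on the team size. Lemma 4.3 relies on tuples that display all $k$ branches, and we do not know the exact team size in general when there are too few masters for this.

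The class in Theorem 3.1 is self-describing, while the learners for the natural classes of Section 4 use selected masters. It remains open whether a class defined only by the shape of its trees witnesses $\mathbf{ArbMa}^{m+1}\not\subseteq\mathbf{SelectMa}^m$ for every $m$.
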